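# Precedent Is Local Exactly When There Is No Induced Four-Cycle

Claude

*Autonomous unpublished manuscript*

A Preprint

**Abstract**

A decision maker's options have *precedent* if they only reweight an unobserved input that already varies in the data. Johnston, Ong and Williamson showed that, when the weights are generic, one conditional independence can allow this input to be replaced by an observed one. We ask what a whole graph of conditional independences allows. For positive discrete Markov random fields, we prove that the unobserved input can always be replaced by a *tiling*, a partition of the outcomes into events that each fix one clique, if and only if the graph has no induced four-cycle. Longer chordless cycles are harmless. On exactly these graphs, no option can outperform the best clique configuration in the observational distribution. For these graphs we also classify the maximal convex subfamilies of the model, and bound the number of variables needed to describe every option. For binary variables and clique number $\omega$ the bound is $2^\omega-1$, and it is sharp. Finally, independences that hold up to $\varepsilon$ give the representation up to an error of order $\sqrt\varepsilon$, and this exponent is optimal. The main ingredient is a Helly-type lemma for cliques.

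**Keywords** causal inference · decision theory · graphical models

## 1 Introduction

Suppose an engineer has a long record of sensor readings from the stations of a plant. The readings respond in a stable way to an unrecorded operating regime. She can change the maintenance schedule, the supplier or the staffing, and each change alters how often the regimes occur. She cannot say which readings any of these options "intervenes on". What can the record tell her?

This is the setting of *precedent*, introduced by Johnston, Ong and Williamson [2023]. They add a diversity assumption: the observed frequencies of the hidden input are not finely tuned to the way the system responds to it. Their Theorem 5.8 turns one observed conditional independence into a conditional distribution that no option changes.

Our engineer may know many conditional independences, summarised by an undirected graph. The cliques of the graph are its natural local units, which suggests a question. **For which graphs can the hidden input always be replaced by the observed state of a clique?** We must allow the relevant clique to depend on the outcome, since the reading at one station may determine which of its neighbours is affected.

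One might expect the answer to be the chordal graphs, as it is for the extension of consistent clique marginals [Vorob'ev, 1962]. In fact the only obstruction is the four-cycle. If the graph is a ring of five stations, then for any utility, no option does better than the observations did under the best configuration of two adjacent stations. If it is a ring of four, an option may achieve with certainty something that no such configuration guarantees.

### 1.1 Connections to previous work

Our model follows Johnston et al. [2023]. Their argument, like that of Meek [1995] for faithfulness, uses the fact that a nonzero polynomial vanishes on a null set. They treat one independence among three observed variables, and they list approximate independence as an open problem. We treat every undirected graph, and give an approximate theorem for the model of Section 3.

Diversity leads to the study of convex subsets of a graphical model. It is known that such sets are governed by partitions of the sample space. Convex exponential families are partition models [Matúš and Ay, 2004, Ohara and Ishi, 2017], and linear spaces in toric varieties come from *Cayley structures* [Ito, 2015, Ilten and Zotine, 2017]. The exact case of Lemmas B.1 and B.2 is an instance of that theory, although the quantitative case is not. The general theory does not say which partitions a given graph admits. That is the problem we solve for graphs without induced four-cycles, and to our knowledge the solution is new. Montúfar [2013] and Alexandr et al. [2024] study a different question, namely how much larger a model becomes under mixing.

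We also borrow from the theory of Boolean functions. Minimal sensitive blocks are due to Nisan [1991], and the counting in Lemma B.2 adapts an argument of Simon [1983]. Our four-cycle example is the expression of Clauser et al. [1969], which is also the four-bit function of Ambainis [2006]. A Boolean function of degree $d$ depends on $O(2^d)$ variables [Chiarelli et al., 2020, improving Nisan and Szegedy, 1994]. Corollary 4.7 obtains an exact bound of this kind from a graphical hypothesis.

### 1.2 Outline

Sections 2 and 3 set out notation and the decision model. Section 4 states the representation theorem and its consequences. Section 5 treats approximate independence. Proofs not given in the main text appear in full in the appendices.

## 2 Technical Prerequisites

### 2.1 Probability notation

Let $V$ be a set of $n\ge1$ coordinates. Coordinate $v$ takes values in a finite set $X_v$ with $|X_v|\ge2$. Write $X_S=\prod_{v\in S}X_v$ and $X=X_V$. The *cylinder* $[x_S]$ is the set $\{y\in X:y_S=x_S\}$, and $S$ is its *support*. We write $\Delta(A)$ for the probability distributions on $A$, and $\mathrm{TV}$ for total variation distance, which is half the $\ell_1$ distance.

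### 2.2 Undirected graphs

Fix a graph $G$ on $V$. The set $N[v]$ consists of $v$ and its neighbours. Cliques may be empty. Let $\omega$ be the largest size of a clique, and let $R$ be the largest value of $|X_K|$ over cliques $K$. We call $G$ *$C_4$-free* if it has no **induced** cycle of length four.

**Definition 2.1 (Square).** A *square* is a tuple $(x,y,y',z)$ of outcomes such that, for some distinct nonadjacent $u,v$, the outcome $y$ is obtained from $x$ by changing coordinate $u$, the outcome $y'$ by changing coordinate $v$, and $z$ by making both changes.

Let $L(G)$ be the vector space of functions $g:X\to\mathbb R$ satisfying
$$g(x)+g(z)=g(y)+g(y')\tag{1}$$
on every square. By the Hammersley–Clifford theorem, $L(G)$ is spanned by the functions that depend only on a clique [Lauritzen, 1996].

**Definition 2.2 (Markov defect).** For strictly positive $P\in\Delta(X)$, put
$$\varepsilon(P)=\max_{\text{squares}}\left|\log\frac{P(x)P(z)}{P(y)P(y')}\right|,$$
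where an empty maximum is zero. The graphical model $\mathcal M(G)$ consists of the strictly positive $P$ with $\varepsilon(P)=0$, or equivalently with $\log P\in L(G)$.

## 3 Decision Models

**Definition 3.1 (Diverse precedent).** A *latent input model* consists of a finite set $E$ of size $k$ and a prior on two parameters: responses $B=(B_e)_{e\in E}\in\Delta(X)^E$ and weights $W\in\Delta(E)$. Write
$$P_a=\sum_{e\in E}a_eB_e\quad(a\in\Delta(E)),\qquad P=P_W.$$
Given $(B,W)$, the observations $\mathsf X_1,\mathsf X_2,\dots$ and the consequence $\mathsf X_c$ are independent. Each observation has law $P$. Under option $\alpha$ the consequence has law $P_{a(\alpha)}$, where $a(\alpha)$ may depend on $(B,W)$.

The model has *diverse precedent* if the conditional law of $W$ given $B$ is absolutely continuous with respect to the uniform probability measure $\lambda$ on $\Delta(E)$.

Diversity makes every $W_e$ positive almost surely, so any input that an option produces also occurs among the observations. The prior on $B$ is unrestricted, and the event $P\in\mathcal M(G)$ may have positive probability. Our conclusions hold for all $a$ at once, so the decision maker need not know $a(\alpha)$.

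**Definition 3.2 (Sufficient partition).** Suppose $P$ is strictly positive. For a partition $\mathcal T$ of $X$ and $Q\in\Delta(X)$, put
$$Q^{\mathcal T}=\sum_{C\in\mathcal T}Q(C)\,P(\cdot\mid C).$$
We call $\mathcal T$ *sufficient* if $P_a=P_a^{\mathcal T}$ for every $a\in\Delta(E)$.

A sufficient partition replaces the latent input. The cell containing $\mathsf X_i$ serves as the input, and its response $P(\cdot\mid C)$ is shared by observations and consequences. These pairs have conditionally independent and identical responses in the sense of Johnston et al. [2023]. The partition into singletons is always sufficient, so the issue is how coarse and how local the cells can be.

**Definition 3.3 (Tiling).** A *tile* is a cylinder whose support is a maximal clique. A *tiling* is a partition of $X$ into tiles.

Different tiles in a tiling may have different supports. Every tile has at least $|X|/R$ elements, so a tiling has at most $R$ tiles.

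## 4 Inferring consequences when observations are Markov

### 4.1 Preliminaries

**Definition 4.1 (Admissible set).** A set $A\subseteq X$ is *admissible* if $1_A\in L(G)$.

These are the events whose probability can be rescaled without leaving $\mathcal M(G)$. Disjoint unions of tiles are admissible. The converse rests on the following lemma.

**Lemma 4.2 (Clique transversals).** Let $S_1,\dots,S_m$ be nonempty cliques of a $C_4$-free graph. Suppose that for all $i,j$ there is $t\in S_i\cup S_j$ with $S_i\cup S_j\subseteq N[t]$. Then some clique meets every $S_i$.

*Proof.* See Appendix A.1. □

**Theorem 4.3 (Tiling of admissible sets).** If $G$ is $C_4$-free, every admissible set is a disjoint union of tiles.

*Proof.* Given $x\in A$, we show that the minimal sets of coordinates on which $x$ can be changed to leave $A$ satisfy the hypothesis of Lemma 4.2. This gives a tile inside $A$, which we remove before repeating. The full proof is in Appendix A.2. □

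### 4.2 Statement of the representation theorem

**Theorem 4.4 (Latent inputs to tilings).** For any graph $G$ and any alphabets $X_v$ as above, the following are equivalent.

1. $G$ has no induced four-cycle.
2. In every model with diverse precedent, almost surely on the event $P\in\mathcal M(G)$, some tiling is sufficient.
3. In every model with diverse precedent, almost surely on the event $P\in\mathcal M(G)$, every utility $U:X\to\mathbb R$ and every $a\in\Delta(E)$ satisfy
$$\mathbb E_{P_a}[U]\le\max_{\text{tiles }C}\mathbb E_P[U\mid C].\tag{2}$$

*Proof.* (1 ⇒ 2): Diversity yields a sufficient partition into admissible sets, which Theorem 4.3 refines to a tiling. See Appendix C.1.

(2 ⇒ 3): Each $P_a$ is a mixture of distributions $P(\cdot\mid C)$ with $C$ a tile.

(3 ⇒ 1): This is the next example. □

**Example 4.5 (The four-cycle).** Suppose $1,2,3,4$ induce a cycle, in that order. Choose surjections $\sigma_v:X_v\to\{\pm1\}$ and set
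$$\chi=\frac{\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_4-\sigma_4\sigma_1}{2}
=\sigma_2\frac{\sigma_1+\sigma_3}{2}+\sigma_4\frac{\sigma_3-\sigma_1}{2}.$$
The first expression shows that $\chi\in L(G)$, and the second that $\chi=\pm1$. Thus $A=\{\chi=1\}$ is admissible. Every clique omits two adjacent vertices of the cycle. The product of their signs has a nonzero coefficient however the other signs are fixed, so $\chi$ is nonconstant on every tile.

Take any $P_0\in\mathcal M(G)$. Let $B_1=P_0(\cdot\mid A)$ and $B_2=P_0(\cdot\mid X\setminus A)$, and let $W$ be uniform. This model has diverse precedent. Almost surely $\log(P/P_0)$ is an affine function of $1_A$, so $P\in\mathcal M(G)$. For $U=1_A$ and $a=(1,0)$, the left side of (2) is $1$ and the right side is less than $1$.

Since $P_0$ was arbitrary and is itself a mixture of $B_1$ and $B_2$, every observational distribution in $\mathcal M(G)$ is compatible with responses of this kind.

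### 4.3 What does a tiling tell a decision maker?

The observations do not identify the tiling. Given any tiling $\mathcal T$ and any $P_0\in\mathcal M(G)$, take $E=\mathcal T$, $B_C=P_0(\cdot\mid C)$ and $W$ uniform. Then almost surely $P\in\mathcal M(G)$ and $\mathcal T$ is sufficient. However, the right side of (2) depends only on $P$. The same construction shows that it cannot be lowered, because every tile belongs to some tiling.

In fact, tilings give an exact list of the largest possible sets of consequences.

**Corollary 4.6 (Maximal convex subfamilies).** Let $G$ be $C_4$-free and $P\in\mathcal M(G)$. The map
$$\mathcal T\longmapsto\mathcal F(\mathcal T)=\{Q\in\Delta(X):Q>0,\ Q/P\text{ is constant on each tile of }\mathcal T\}$$
is a bijection from tilings to the maximal convex subsets of $\mathcal M(G)$ containing $P$.

**Corollary 4.7 (Few variables carry every option).** Let $G$ be $C_4$-free and assume diverse precedent. Almost surely on the event $P\in\mathcal M(G)$, there is $S\subseteq V$ such that
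$$\sum_{v\in S}(|X_v|-1)\le R-1,\qquad P_a(x)=P_a(x_S)\,P(x_{V\setminus S}\mid x_S)\quad\text{for all }a,x.$$
For binary variables this gives $|S|\le2^\omega-1$, which is sharp for every $\omega$.

*Proofs.* See Appendix C.2. □

The bound does not involve $n$. It resembles the sparse mechanism shift hypothesis [Schölkopf et al., 2021], but here sparsity is derived. It fails on the binary four-cycle, where $\omega=2$ and Example 4.5 needs all four variables.

**Example 4.8 (Graphs without short cycles).** Let $G$ be connected, with $n\ge2$ and no cycles of length three or four. Tiles are supported on edges, and disjoint tiles have intersecting supports. As there are no triangles, all supports in a tiling share a vertex $v$. Tiles with the same value of $x_v$ must use the same edge, or they would overlap. A tiling therefore amounts to choosing a vertex $v$ and one neighbour for each value of $x_v$.

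Consider the path $1-2-3$, and suppose the latent input determines $x_1$. If a tiling is sufficient, the set where $B_e>0$ is a union of its tiles. These sets cover $X$, so every tile fixes $x_1$. Hence $P_a(x)=P_a(x_1,x_2)P(x_3\mid x_2)$. This is the invariance in Theorem 5.8 of Johnston et al. [2023].

When $G$ is chordal, tiles have an interventional reading. Any clique $K$ is ancestral in some directed acyclic graph Markov equivalent to $G$ [Lauritzen, 1996], and in that graph $P(\cdot\mid x_K)=P(\cdot\mid\mathrm{do}(x_K))$. Every option then acts as a mixture of mutually exclusive perfect interventions on cliques, where the orientation may vary with the clique.

Passing to hierarchical log-linear models produces no further positive cases.

**Proposition 4.9 (Hierarchical models).** Let $\Sigma$ be a simplicial complex with vertex set $V$. Replace $\mathcal M(G)$ by the positive distributions whose logarithms are sums of functions of faces, and let tiles be supported on maximal faces. Then each of statements 2 and 3 of Theorem 4.4 holds if and only if $\Sigma$ is the clique complex of a $C_4$-free graph.

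*Proof.* See Appendix C.2. □

## 5 Inferring consequences when independence is approximate

Finite data can show only that the Markov defect is small. A quantitative diversity assumption makes this enough.

**Theorem 5.1 (Approximate sufficiency).** Let $G$ be $C_4$-free, and suppose the conditional law of $W$ given $B$ has density at most $M$ with respect to $\lambda$. Let $0<\delta<1$. With prior probability at least $1-\delta$, either $P$ has a zero or there is a tiling $\mathcal T$ such that
$$\max_{a\in\Delta(E)}\mathrm{TV}\big(P_a,P_a^{\mathcal T}\big)\le\frac{102\,nRk^2M}{\delta\,\min_eW_e}\sqrt{\varepsilon(P)}.$$

*Proof.* A Remez inequality transfers the small defect from $W$ to all weights. We then cluster outcomes by what they reveal about the latent input. The clusters are *exactly* admissible, so Theorem 4.3 applies. See Appendices B and C.1. □

For utilities with values in $[0,1]$, inequality (2) therefore holds up to the same error. For fixed $R$ the bound is linear in the number of variables, and it does not involve $\min_xP(x)$. After conditioning on an event of prior probability $p$, the failure probability is at most $\delta/p$.

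**Example 5.2 (The square root is necessary).** Take two nonadjacent $\pm1$-valued variables. Let $W$ be uniform and let $B_\pm(x)=(1\pm tx_1)(1\pm tx_2)/4$, where $0<t\le\frac12$. With $m=W_+-W_-$, the odds ratio of $P$ is
$$1+\frac{4t^2(1-m^2)}{(1-t^2)^2},$$
so $\varepsilon(P)\le8t^2$. The only tilings are by $x_1$ and by $x_2$, and by symmetry we consider the first. Then
$$\mathrm{TV}(B_\pm,B_\pm^{\mathcal T})=\tfrac12\sum_{x_1}B_\pm(x_1)\,\big|\pm t-\mathbb E_P[x_2\mid x_1]\big|.$$
Since $B_\pm(x_1)\ge\frac14$, the two errors sum to at least $t/2$. One of them is at least $t/4\ge\sqrt{\varepsilon(P)}/12$.

## 6 Conclusion

Diverse precedent says nothing explicit about where an action takes effect. When the observed independence graph has no induced four-cycle, it nevertheless forces every option to reweight one common tiling. This bounds the attainable utility using observational quantities alone. On every other graph the bound can fail.

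We have assumed finite state spaces and a positive observational distribution, and we have not optimised the constants in Theorem 5.1. We also have no description of the admissible sets of a general graph with induced four-cycles. Such a description would determine what should replace (2) for models such as the square lattice.

## A Tiling admissible sets

### A.1 Clique transversals

We use two standard facts about a $C_4$-free graph.

**(F1)** If $u,v$ are distinct and nonadjacent, then $N[u]\cap N[v]$ is a clique. Indeed, two nonadjacent common neighbours would complete an induced four-cycle.

**(F2)** If $S,T$ are cliques, the sets $N[s]\cap T$ for $s\in S$ are nested. Otherwise there are $s,s'\in S$ and $t,t'\in T$ with $t\in N[s]\setminus N[s']$ and $t'\in N[s']\setminus N[s]$. Then $t,t'\notin S$, and $s,t,t',s'$ induce a four-cycle.

*Proof of Lemma 4.2.* We induct on $m$, the case $m=0$ being trivial. Let $T$ be a clique meeting $S_1,\dots,S_{m-1}$. By (F2), choose $t_0\in S_m$ such that $N[s]\cap T\subseteq N[t_0]$ for all $s\in S_m$. For $i<m$, put $S_i'=S_i\cap N[t_0]$.

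Each $S_i'$ is nonempty. To see this, take the vertex $t$ that the hypothesis supplies for $S_i$ and $S_m$. If $t\in S_i$, then $t\in S_i'$. If $t\in S_m$, then
$$\emptyset\ne S_i\cap T\subseteq N[t]\cap T\subseteq N[t_0].$$

The cliques $S_i'$ again satisfy the hypothesis. Take the vertex $t$ supplied for $S_i$ and $S_j$. If $t\in N[t_0]$, it lies in $S_i'\cup S_j'$ and still works. Otherwise $S_i'\cup S_j'\subseteq N[t]\cap N[t_0]$ is a clique by (F1), and any of its vertices works.

By induction some clique $T'$ meets every $S_i'$. Then $(T'\cap N[t_0])\cup\{t_0\}$ is a clique meeting $S_1,\dots,S_m$. □

### A.2 Proof of the tiling theorem

For a function $F$ on $X$, call $v$ *sensitive* at $x$ if some change of $x_v$ alone changes the value of $F$.

**Lemma A.1 (Sensitive coordinates).** Let $G$ be any graph.

(a) If $A$ is admissible, the sensitive coordinates of $1_A$ at each point form a clique.

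(b) If the sensitive coordinates of $F$ at each point form a clique, every level set of $F$ is admissible.

*Proof.* (a) Otherwise there is a square on which $g=1_A$ has $g(y)=g(y')=1-g(x)$. Equation (1) then gives $g(z)=2-3g(x)\notin\{0,1\}$.

(b) In a square with directions $u,v$, each side in direction $u$ shares a corner with each side in direction $v$. No corner is sensitive to both directions. So $F$ is constant along both $u$-sides or along both $v$-sides. Either way, every function of $F$ satisfies (1). □

*Proof of Theorem 4.3.* Let $A$ be admissible and nonempty. Fix $x\in A$ and put $g=1-1_A$. Call $S\subseteq V$ a *block* if some $y\notin A$ differs from $x$ exactly on $S$, and call such a $y$ a witness. Blocks are nonempty.

*Step 1: every inclusion-minimal block $S$ is a clique.* Let $y$ be a witness. By minimality, resetting any one coordinate of $S$ to its value in $x$ moves $y$ into $A$. So all of $S$ is sensitive at $y$, and Lemma A.1(a) applies.

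*Step 2: any two minimal blocks $S,S'$ satisfy the hypothesis of Lemma 4.2.* If they intersect, take $t\in S\cap S'$. Suppose they are disjoint and no suitable $t$ exists. Then no set $N[s]\cap S'$ with $s\in S$ equals $S'$. These sets are nested by (F2), so some $v\in S'$ has no neighbour in $S$. Symmetrically, some $u\in S$ has no neighbour in $S'$.

Fix witnesses for $S$ and $S'$. For $T\subseteq S\cup S'$, let $z^T$ agree with the appropriate witness on $T$ and with $x$ elsewhere. Since $v$ has no neighbour in $S$, we may apply (1) once for each coordinate of $S$ to obtain
$$g(z^{S\cup S'})-g(z^{(S\cup S')\setminus\{v\}})=g(z^{S'})-g(z^{S'\setminus\{v\}})=1.$$
The last equality uses the minimality of $S'$. So $v$ is sensitive at $z^{S\cup S'}$, and by symmetry so is $u$. They are distinct and nonadjacent, which contradicts Lemma A.1(a).

*Step 3: removing a tile.* By Lemma 4.2, some clique $K$ meets every minimal block, and hence every block. Enlarge $K$ to a maximal clique. An outcome in $[x_K]$ differs from $x$ on a set disjoint from $K$, which cannot be a block. So $[x_K]\subseteq A$. The set $A\setminus[x_K]$ is admissible, because its indicator is $1_A-1_{[x_K]}$. Induction on $|A|$ finishes the proof. □

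## B From odds ratios to partitions

In this appendix $G$ is arbitrary. Fix responses $B$ such that $s_x=\sum_eB_e(x)>0$ for every $x$. Define
$$\pi_x(e)=\frac{B_e(x)}{s_x},\qquad \ell_x(a)=\sum_ea_e\pi_x(e)\in[0,1],$$
so that $P_a(x)=s_x\ell_x(a)$. At the uniform weight vector $a^\circ$, every $\ell_x$ equals $1/k$. Define a pseudometric $d$ and a number $\eta$, both depending only on $B$, by
$$d(x,y)=\max_{a\in\Delta(E)}|\ell_x(a)-\ell_y(a)|,\qquad
\eta=\max_{\text{squares}}\min\{d(x,y),d(x,y')\}.$$

We use the following inequality of Brudnyi and Ganzburg [1973]. If $D\subseteq\mathbb R^r$ is a convex body, $D'\subseteq D$ is measurable with positive volume, and $p$ is a real polynomial of degree at most $j$, then
$$\sup_D|p|\le\left(\frac{4r\operatorname{vol}D}{\operatorname{vol}D'}\right)^j\sup_{D'}|p|.\tag{3}$$

**Lemma B.1 (One direction of each square is short).** If $\varepsilon_0\ge0$ and $\lambda\{a:\varepsilon(P_a)\le\varepsilon_0\}\ge\beta>0$, then $\eta^2\le1152\,k^4\varepsilon_0/\beta^2$.

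*Proof.* If $k=1$ then $\eta=0$, so assume $k\ge2$. Fix a square. Choose $\rho,\rho'\in(0,1]$ with maximum $1$ and $\rho/\rho'=s_xs_z/(s_ys_{y'})$, and put
$$p=\rho\,\ell_x\ell_z-\rho'\ell_y\ell_{y'}.$$
Two numbers in $(0,1]$ differ by no more than their logarithms do, so $|p(a)|\le\varepsilon(P_a)$ whenever $P_a>0$. By (3), we have $|p|\le\gamma:=16k^2\varepsilon_0/\beta^2$ throughout $\Delta(E)$.

Fix $a$. For each corner $\xi$ of the square put $h_\xi=k\ell_\xi(a)-1$, so that $|h_\xi|\le k$. The quadratic
$$q(t)=k^2p\big((1-t)a^\circ+ta\big)=\rho(1+th_x)(1+th_z)-\rho'(1+th_y)(1+th_{y'})$$
satisfies $|q|\le k^2\gamma$ on $[0,1]$. Write $q=q_0+q_1t+q_2t^2$. Interpolation at $0,\frac12,1$ gives $|q_0|\le k^2\gamma$ and $|q_1|,|q_2|\le8k^2\gamma$. Direct expansion gives
$$q_0h_x^2-q_1h_x+q_2=-\rho'(h_x-h_y)(h_x-h_{y'}).$$
With $\varphi=\ell_x-\ell_y$ and $\psi=\ell_x-\ell_{y'}$, it follows that
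$$\rho'|\varphi(a)\psi(a)|\le(k^2+8k+8)\gamma\le7k^2\gamma.$$
Also $1-\rho'\le|\rho-\rho'|=|q_0|\le k^2\gamma$ and $|\varphi\psi|\le1$. Hence $|\varphi\psi|\le8k^2\gamma$ throughout $\Delta(E)$.

Let $a'$ maximise $|\varphi|$, let $a''$ maximise $|\psi|$, and let $\bar a$ be their midpoint. Since $\varphi(a')=2\varphi(\bar a)-\varphi(a'')$, the function $|\varphi|$ reaches a third of its maximum at $a''$ or at $\bar a$. Likewise $|\psi|$ reaches a third of its maximum at $a'$ or at $\bar a$. So at one of these three points, both reach a third of their maxima. Therefore
$$d(x,y)\,d(x,y')\le72k^2\gamma=1152\,k^4\varepsilon_0/\beta^2.$$
This holds for every square, which proves the lemma. □

**Lemma B.2 (Admissible clusters).** There is a partition of $X$ into admissible sets, each of $d$-diameter at most $3nR\eta$.

*Proof.* Put two outcomes in the same cluster if they are joined by a sequence of outcomes with consecutive distances at most $\eta$. Call $v$ *steep* at $x$ if some change of $x_v$ alone moves $x$ a distance greater than $\eta$. By the definition of $\eta$, the steep coordinates at $x$ form a clique. A coordinate that is sensitive for the cluster label is steep. So the clusters are admissible by Lemma A.1(b).

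If $\eta=0$ the clusters have diameter zero, so assume $\eta>0$. We claim that for every $x$ and every $S\subseteq V$, at least $|X_S|/R$ outcomes agree with $x$ outside $S$ and lie within $|S|\eta$ of $x$.

We induct on $|S|$. If $S$ is a clique, then $|X_S|\le R$ and $x$ itself suffices. Otherwise some $v\in S$ is not steep at $x$. The $|X_v|$ outcomes that agree with $x$ outside $v$ then all lie within $\eta$ of $x$. Applying the inductive hypothesis to each of them with $S\setminus\{v\}$ gives disjoint sets of outcomes, which proves the claim. In particular, every closed ball of radius $n\eta$ contains at least $|X|/R$ outcomes.

Now take $x,x'$ in one cluster, and a sequence joining them. For each integer $j\ge0$ with $j(2n+1)\eta\le d(x,x')$, let $x^j$ be the first term at distance at least $j(2n+1)\eta$ from $x$. Then $d(x,x^j)<j(2n+1)\eta+\eta$, so these points are pairwise more than $2n\eta$ apart. Their balls of radius $n\eta$ are disjoint, so there are at most $R$ of them. Hence $d(x,x')<R(2n+1)\eta\le3nR\eta$. □

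**Lemma B.3 (Small cells are nearly sufficient).** Let $P=P_w$, where $w_*=\min_ew_e>0$. If every cell of a partition $\mathcal T$ has $d$-diameter at most $\tau$, then $\mathrm{TV}(P_a,P_a^{\mathcal T})\le\tau/w_*$ for all $a$.

*Proof.* Put $\mu=P_{a^\circ}$, so that $P_a(x)=k\mu(x)\ell_x(a)$. Let $m_C(a)$ be the mean of $\ell_x(a)$ under $\mu(\cdot\mid C)$. Then $P_a(C)=k\mu(C)m_C(a)$, and
$$\sum_{x\in C}\big|P_a(x)-P_a(C)\mu(x\mid C)\big|=k\sum_{x\in C}\mu(x)\,|\ell_x(a)-m_C(a)|\le k\mu(C)\tau.\tag{4}$$
Take $a=w$ and divide by $P(C)\ge k\mu(C)w_*$. This gives $\|P(\cdot\mid C)-\mu(\cdot\mid C)\|_1\le\tau/w_*$. Combining this with (4) and summing over cells, we obtain
$$\|P_a-P_a^{\mathcal T}\|_1\le k\tau+\tau/w_*\le2\tau/w_*.\qquad\square$$

## C Proofs of the main results

### C.1 Exact and approximate representation

Almost surely every $W_e$ is positive. In that case $P$ is strictly positive exactly when every $s_x$ is positive, which is a condition on $B$ alone. Condition on such a $B$, and let $G$ be $C_4$-free. By Lemma B.2 and Theorem 4.3, there is a tiling $\mathcal T$ whose tiles have diameter at most $3nR\eta$. Lemma B.3 gives
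$$\max_a\mathrm{TV}(P_a,P_a^{\mathcal T})\le\frac{3nR\eta}{\min_eW_e}.\tag{5}$$

*Proof of Theorem 4.4, (1 ⇒ 2).* If $\eta=0$, then (5) says that $\mathcal T$ is sufficient. If $\eta>0$, Lemma B.1 with $\varepsilon_0=0$ shows that $\lambda\{a:P_a\in\mathcal M(G)\}=0$. By diversity, the event $P\in\mathcal M(G)$ then has conditional probability zero. Averaging over $B$ completes the proof. □

*Proof of Theorem 5.1.* If $\eta=0$, the bound follows from (5). Otherwise put $\beta=\delta/M$ and $\varepsilon_0=\big(\beta\eta/(34k^2)\big)^2$. Since $1152<34^2$, Lemma B.1 forces $\lambda\{a:\varepsilon(P_a)\le\varepsilon_0\}<\beta$. So with conditional probability at least $1-\delta$ we have $\varepsilon(P)>\varepsilon_0$, that is,
$$\eta<\frac{34k^2M}{\delta}\sqrt{\varepsilon(P)}.$$
Substitute this into (5) and average over $B$. □

### C.2 Consequences of the representation

*Proof of Corollary 4.6.* Each $\mathcal F(\mathcal T)$ is convex and contains $P$. It lies in $\mathcal M(G)$ because tiles are admissible.

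Conversely, let $\mathcal K\subseteq\mathcal M(G)$ be convex and contain $P$. Choose $B_1=P,B_2,\dots,B_k\in\mathcal K$ whose affine hull contains $\mathcal K$. Every $P_a$ lies in $\mathcal M(G)$, so $\eta=0$ by Lemma B.1. Lemma B.2 and Theorem 4.3 give a tiling $\mathcal T$ on whose tiles $\pi_x$ is constant. Each ratio $B_e(x)/P(x)=\pi_x(e)/\pi_x(1)$ is then constant on tiles, so $\mathcal K\subseteq\mathcal F(\mathcal T)$.

Finally, suppose $\mathcal F(\mathcal T)\subseteq\mathcal F(\mathcal T')$. Choosing $Q\in\mathcal F(\mathcal T)$ with distinct ratios on distinct tiles shows that $\mathcal T'$ refines $\mathcal T$. No tile properly contains another, since supports are maximal cliques. Hence $\mathcal T=\mathcal T'$. This proves both maximality and injectivity. □

*Proof of Corollary 4.7.* Let $S$ be the union of the supports in a sufficient tiling $\mathcal T$. Each $P_a/P$ depends only on $x_S$, which gives the factorisation.

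We use the theorem of Simpson [1985], in the form of Balister et al. [2019, Theorem 2.4]. It states that a minimal cover of $X_S$ by cylinders whose supports have union $S$ has at least $1+\sum_{v\in S}(|X_v|-1)$ members. The tiling induces a partition of $X_S$, and a partition is a minimal cover. Since $|\mathcal T|\le R$, the bound follows.

For sharpness, take a complete binary tree with $\omega$ levels, put a binary variable at each vertex, and join every vertex to all its ancestors. The maximal cliques are the root-to-leaf paths. The graph is $C_4$-free, because the two neighbours of a deepest vertex on a cycle are both its ancestors and so are adjacent.

Given $x$, walk down from the root, going left or right according to the value at the current vertex. Assign to $x$ the tile that fixes all the visited coordinates, including the leaf. This defines a tiling $\mathcal T$. In the model of Section 4.3 with $E=\mathcal T$, the ratio $B_C/P=1_C/P(C)$ depends on every coordinate in the support of $C$. So any $S$ giving the factorisation contains all $2^\omega-1$ vertices. □

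*Proof of Proposition 4.9.* For clique complexes this is Theorem 4.4. Otherwise $\Sigma$ has a minimal non-face $S$ with $|S|\ge3$. Choose surjections $\sigma_v:X_v\to\{\pm1\}$ and sign patterns $r,r'\in\{\pm1\}^S$ that differ in exactly three places. Let $A$ be the event that the signs on $S$ equal $r$ or $r'$. Then
$$1_A=\prod_{v\in S}\frac{1+r_v\sigma_v}{2}+\prod_{v\in S}\frac{1+r'_v\sigma_v}{2}.$$
The terms of degree $|S|$ cancel, so $1_A$ is a sum of functions of faces. Every tile leaves some coordinate of $S$ free, and flipping a single sign on $S$ takes any point of $A$ out of $A$. So $A$ contains no tile. The model of Example 4.5, built from this $A$ and the uniform $P_0$, violates statement 3 and therefore statement 2. □
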